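# Market Clearing and Arbitrage-Free Elicitation from Large Crowds

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal asks $n$ forecasters for the probability of a binary event. She wants truthful reports, and she wants no coalition to have a riskless gain from misreporting. We show that in large crowds these requirements lead to a call market. First, we give a rule with payments in $[0,1]$ that is arbitrage free and makes truth-telling weakly dominant. If a forecaster's belief about the market price has a density bounded below, an interior misreport costs a fraction of what it costs under the quadratic score, and this fraction does not depend on $n$. Second, we prove a converse. Take any truthful, arbitrage-free contracts with uniformly bounded payments that converge as the crowd grows, at report densities bounded above and away from zero. If the limit never pays everyone alike, then all forecasters trade at one price, and this price is the point where their demand meets a fixed supply curve. If it sometimes pays everyone alike, the same holds at the remaining densities, except where the price is locally constant. We assume no budget constraint, differentiability or functional form.

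## 1 Introduction

A manager, the *principal*, asks three analysts whether a shipment will arrive on time. Their probabilities are $0.3$, $0.5$ and $0.7$. She pays each the quadratic score $1-(x-\hat p)^2$ (Brier 1950), where $\hat p$ is the report and $x\in\{0,1\}$ is the outcome. No analyst gains by lying alone. However, honest reports earn a total of $2.17$ in either outcome, while three reports of $0.5$ earn $2.25$. The analysts can split a sure profit, and the manager never learns that they disagreed.

French (1985) noticed this problem. Chun and Shachter (2011) named it *arbitrage* and asked whether a truthful mechanism can avoid it. Freeman, Pennock, Peters, and Waggoner (2020) found two simple mechanisms that do. A *2-choice rule* lets each agent take either side of a bet at a fixed price, and the *median rule* pays everyone the score of the median report. They also proved that a proper scoring rule that avoids arbitrage for groups of every size offers at most two choices. Neyman and Roughgarden (2022) then settled the existence question with a contract that is both strictly proper and arbitrage free.

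These contracts give the members of a large crowd little reason to be accurate. A 2-choice rule ignores every misreport that does not cross its fixed price. Under the median rule, an agent can change her payment only by moving the median between two adjacent reports. The contract of Neyman and Roughgarden, scaled to pay in $[0,1]$, charges $O(1/n^2)$ for any misreport.¹ Freeman et al. (2020) asked for a rule that combines useful incentives with an acceptable worst-case cost. Behind their question is a broader one: what can a truthful, arbitrage-free contract for a large crowd look like? We address both.

First, in Section 3, we define the *clearing rule*. In its simplest version, the median report $t$ serves as a price. Everyone receives the quadratic score of $t$. In addition, agents above $t$ buy $t(1-t)$ shares of the event at price $t$, and agents below $t$ sell as many. The rule pays in $[0,1]$, makes truth-telling weakly dominant, and is arbitrage free. It is not strictly proper. But an agent who is unsure where the price will land faces incentives comparable to those of the quadratic score, however large the crowd is. The rule also works when the median is replaced by the price that clears the market against any supply curve.

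Second, in Section 4, we prove our main result, which is that market clearing is necessary. Consider truthful, arbitrage-free contracts with bounded payments. Suppose that, as $n$ grows, an agent's payment converges to a function of her report and the density of all reports. If this limit always distinguishes between some reports, then it is a market. Agents trade at a single price, and there is one nondecreasing supply curve against which this price clears, whatever the density. For example, the price can be a quantile of the reports, but it cannot be their mean. If the limit distinguishes between reports only at some densities, then at each of those the price either clears the market or is locally constant. We also show that under budget balance, the price can respond to demand no more strongly than parimutuel odds do.

Several ingredients are familiar. Our prices are the phantom medians of Moulin (1980), which Freeman et al. (2021) interpreted as clearing prices in budget aggregation. Setting the price by a bidder who does not trade goes back to Vickrey (1961) and McAfee (1992). Freeman, Pennock, and Wortman Vaughan (2017) used a double auction for truthful wagering. That a bet at a random price acts as a scoring rule is the representation of Schervish (1989).

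The characterizations closest in spirit to ours concern other models. Hammond (1987) showed that side trades force linear prices in continuum economies. Freeman and Pennock (2018) characterized parimutuel wagering by axioms that include budget balance and Pareto optimality. In both, a resource constraint is part of the problem. Our principal may take any bounded position against each agent, and the supply curve comes from the absence of arbitrage.

¹ Their payment is twice the agent's quadratic score plus a quadratic polynomial in the others' mean report, with leading coefficient $2(n-1)^2$. Its range therefore has length at least $(n-1)^2/2$. After scaling, reporting $q$ with belief $p$ costs at most $4(p-q)^2/(n-1)^2$.

## 2 Preliminaries

We use the model of Freeman et al. (2020). There is an event $X\in\{0,1\}$, and each of $n$ agents has a belief $p_i\in[0,1]$ and makes a report $\hat p_i\in[0,1]$.

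A *contingent payment* $z$ pays $z(0)$ or $z(1)$, according to the outcome. We write $z(\theta)=(1-\theta)z(0)+\theta z(1)$ for its expected value under belief $\theta$. Its *slope* is $\partial z=z(1)-z(0)$, and its norm is $\|z\|=\max\{|z(0)|,|z(1)|\}$. Buying one share of the event at price $t$ gives the payment
$$e_t(\theta)=\theta-t .$$

A *contract function* $\Pi$ assigns a contingent payment $\Pi_i(\hat{\mathbf p})$ to each agent $i$ at each profile of reports. We take contract functions to be Borel measurable. We use the following properties.

- $\Pi$ is *weakly proper* if $\Pi_i(p,\hat{\mathbf p}_{-i})(p)\ge\Pi_i(q,\hat{\mathbf p}_{-i})(p)$ for all $i,p,q$ and $\hat{\mathbf p}_{-i}$. The difference between the two sides is the *loss* from reporting $q$.
- A weakly proper $\Pi$ is *strictly proper* if each misreport has positive loss for every $\hat{\mathbf p}_{-i}$. It is *weakly dominant proper* if each misreport has positive loss for some $\hat{\mathbf p}_{-i}$.
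- $\Pi$ is *weakly distinguishing* if, whenever one agent reports $0$ and another reports $1$, the one who turns out to be right is paid strictly more.
- $\Pi$ is *arbitrage free* if no coalition, starting from any profile, can change its reports so that its total payment rises in one outcome and does not fall in the other.

**Fair payments.** Call $z$ *fair* if $z(0)z(1)\le0$, or equivalently if $z(\theta)=0$ for some $\theta\in[0,1]$. Under an arbitrage-free contract, any change that a coalition can make to its total payment is fair. Limits and scalar multiples of fair payments are fair. We will also use two facts.

**(F1)** A fair payment with slope zero is zero.

**(F2)** If every member of a linear space of payments is fair, then all members vanish at a common $\tau\in[0,1]$. This holds because the space omits the constant $1$ and so has dimension at most one.

## 3 The Clearing Rule

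Fix $n\ge2$ and *phantom* bids $\alpha_0,\dots,\alpha_n\in[0,1]$. The reports and phantoms together form a list of $2n+1$ *bids*. The *price* $t$ is their median.

Each bid receives a *position*, which is $+1$ above the price and $-1$ below it. If $A$ bids lie above $t$, $B$ lie below and $E$ are equal to $t$, each of the last receives position $(B-A)/E$. This lies in $(-1,1)$ because $A,B\le n$. The positions of all the bids sum to zero.

Let $\omega(t)=t(1-t)$. The *clearing rule* pays an agent with position $y$ the amount
$$z_{t,y}(x)=1-(x-t)^2+y\,\omega(t)\,(x-t).$$
For odd $n$, placing half of the phantoms at $0$ and half at $1$ makes $t$ the median report.

**Lemma 1.** *For $t\in[0,1]$ and $y\in[-1,1]$, the payments $z_{t,y}(x)$ lie in $[0,1]$. The payment $z_{t,y}(1)$ is strictly increasing in $t$ and nondecreasing in $y$. The payment $z_{t,y}(0)$ is strictly decreasing in $t$ and nonincreasing in $y$.*

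*Proof.* We have
$$z_{t,y}(1)=1-(1-t)^2(1-yt),\qquad z_{t,y}(0)=1-t^2\bigl(1+y(1-t)\bigr).$$
Monotonicity in $y$ is immediate. The bounds follow from $(1-t)^2(1+t)\le1$ and $t^2(2-t)\le1$. The derivatives in $t$ are $(1-t)\bigl(2+y(1-3t)\bigr)$ and $-t\bigl(2+y(2-3t)\bigr)$. On $(0,1)$, the first is positive and the second is negative. $\square$

For a fixed agent, let $a\le b$ be the two middle values among the other $2n$ bids.

**Lemma 2.** *The clearing rule is weakly proper. An agent with belief $p$ who reports $q$ has loss at least*
$$\omega(a)\,|p-a|\,\mathbf 1[a\in J]+\omega(b)\,|p-b|\,\mathbf 1[b\in J],$$
*where $J$ is the open interval between $p$ and $q$.*

*Proof.* The price is the point of $[a,b]$ nearest to the report $q$, and the agent's expected payment is
$$1-p(1-p)-(p-t)^2+y\,\omega(t)(p-t).$$
The truthful report minimizes $(p-t)^2$. It remains to consider the last term, which we call the trading profit.

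If $q>b$ then $y=1$. If $a<q\le b$, then $n$ bids lie below the price, so $y\ge0$. Symmetrically, $y=-1$ if $q<a$, and $y\le0$ if $a\le q<b$. Hence the agent can buy only at price $b$ and can sell only at price $a$. Her trading profit is at most $\omega(b)(p-b)^++\omega(a)(a-p)^+$, and the truthful report attains this value.

For the bound, suppose that $q<p$; the other case is symmetric. If $b\in J$, the truthful profit is $\omega(b)(p-b)$ and the profit from $q$ is at most zero. If $a\in J$, the truthful profit is at least zero and the profit from $q$ is $-\omega(a)(p-a)$. If both lie in $J$, both exact values apply. $\square$

**Theorem 3.** *The clearing rule is arbitrage free for every choice of phantoms. It is weakly dominant proper if the phantoms include $0$ and $1$. With $\alpha_j=j/n$, it is also weakly distinguishing.*

*Proof.* A coalition $C$ receives $|C|\,z_{t,\bar y}$ in total, where $\bar y$ is its average position. Consider two profiles that differ only on $C$, with values $(t,\bar y)$ and $(t',\bar y')$.

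If $t=t'$, the two totals differ by a multiple of $\omega(t)e_t$. This is either zero, or positive in one outcome and negative in the other.

Suppose that $t<t'$, and take any bid outside $C$, whether a report or a phantom. If it exceeds $t$, its position in the first profile is $+1$. Otherwise it is below $t'$, and its position in the second profile is $-1$. So no outside position increases. Since positions sum to zero, $\bar y\le\bar y'$. By Lemma 1, the second total is strictly larger when $X=1$ and strictly smaller when $X=0$. Thus there is no arbitrage in either direction.

Next, let the phantoms include $0$ and $1$, let $q\ne p$, and let all the other agents report some $u$ strictly between $p$ and $q$. At least $n$ of the other bids are at most $u$, and at least $n$ are at least $u$, so $a\le u\le b$. Since $u$ is itself one of these bids, it equals $a$ or $b$. Lemma 2 then gives a positive loss.

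Finally, let $\alpha_j=j/n$, and suppose that one agent reports $0$ and another reports $1$. At most $n$ bids equal $0$ and at most $n$ equal $1$, so $0<t<1$. The second agent's payment minus the first's is $2\omega(t)e_t$, which has the required signs. $\square$

The proof uses market clearing in one place: a coalition cannot lower the price while increasing its position. The next example shows that this matters.

**Example 1.** Keep the payment formula, but let agent 1 set the price, and give position zero to any agent who reports the price. This rule is still weakly proper. Six agents who all report $0.5$ receive $4.50$ in total. If agent 1 switches to $0.4$, the other five become buyers, and the total is $4.56$ in both outcomes.

We now turn to the strength of incentives. Under the quadratic score, the loss from reporting $q$ with belief $p$ is $(p-q)^2$.

**Theorem 4.** *Suppose that an agent with belief $p$ regards the other reports as random and independent of $X$. Suppose also that the laws of $a$ and $b$ are each at least $c$ times Lebesgue measure between $p$ and $q$. Then her expected loss from reporting $q$ is at least*
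$$c\,\min\{\omega(p),\omega(q)\}\,(p-q)^2 .$$

*Proof.* By Lemma 2, the expected loss is at least $2c\int_J\omega(u)|p-u|\,du$. Since $\omega$ is concave, it is at least $\min\{\omega(p),\omega(q)\}$ on $J$. $\square$

**Example 2.** Let $n\ge3$ be odd, let the price be the median report, and fix $0<\gamma<1/4$. Suppose the agent models each other report as $Z+\varepsilon_j$. Here $Z$ is uniform on $[\gamma,1-\gamma]$, and the vector of errors $\varepsilon_j\in[-\gamma,\gamma]$ is independent of $Z$. Given the errors, $a$ and $b$ are translates of $Z$, so both have density at least $1$ on $[2\gamma,1-2\gamma]$. Theorem 4 applies on this interval with $c=1$, for every such $n$. Under the median rule with the quadratic score, the loss is at most $2(b-a)$. For independent uniform errors, this has expectation $4\gamma/n$.

## 4 Arbitrage-Free Contracts for Large Crowds

A *population* is a probability density on $[0,1]$ that is bounded above and bounded away from zero. Let $\mathcal F$ be the convex set of populations, with the $L^1$ metric. Densities that agree almost everywhere are identified, and their infima are essential infima.

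Let $\Pi^n$ be a contract function for $n$ agents with payments in $[0,1]$. Let $\Pi(p,f)$ be a contingent payment with values in $[0,1]$, defined for $p\in[0,1]$ and $f\in\mathcal F$, and Borel in $p$. We say that the $\Pi^n$ *converge* to $\Pi$ if
$$\frac1{n_j}\sum_{i=1}^{n_j}\bigl\|\Pi^{n_j}_i(\hat{\mathbf p}^j)-\Pi(\hat p^j_i,f)\bigr\|\longrightarrow0$$
whenever $n_j\to\infty$ and the empirical distributions of the profiles $\hat{\mathbf p}^j$ converge weakly to a population $f$. In words, a typical agent's payment is asymptotically determined by her report and the distribution of reports. The contracts $\Pi^n$ need not be anonymous or continuous.

The *demand* of a population at price $u$ is $D_f(u)=\int_u^1f$, which is continuous and strictly decreasing in $u$. A *supply curve* is the distribution function $S$ of a probability measure on $[0,1]$. The *clearing price* $t_S(f)$ is the unique $t\in[0,1]$ with
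$$S(t-)\le D_f(t)\le S(t).$$
A point mass gives a fixed price, and equal masses at $0$ and $1$ give the median.

**Theorem 5.** *Let weakly proper, arbitrage-free contract functions with payments in $[0,1]$ converge to $\Pi$. Let $\mathcal D$ be the set of populations $f$ for which $\Pi(\cdot,f)$ is not almost everywhere constant. There is a supply curve $S$ such that the following hold.*

*(a) For each $f\in\mathcal D$, there are a price $t_f\in(0,1)$, a fee $v_f$ and quantities $y_f^-<y_f^+$ such that, for almost every $p$,*
$$\Pi(p,f)=\begin{cases}v_f+y_f^-\,e_{t_f}&\text{if }p<t_f,\\ v_f+y_f^+\,e_{t_f}&\text{if }p>t_f.\end{cases}$$

*(b) If $f\in\mathcal D$ and the price is not constant on any neighborhood of $f$, then $t_f=t_S(f)$.*

*(c) If $\mathcal D=\mathcal F$, then $t_f=t_S(f)$ for every $f$. In this case, the fee depends on $f$ only through $t_f$ and $D_f(t_f)$. At prices where $S$ is continuous, the fee and both quantities depend only on the price.*

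*Conversely, let $S$ be any supply curve other than a point mass at $0$ or at $1$. Then some sequence of clearing rules converges to a limit with $\mathcal D=\mathcal F$ and $t_f=t_S(f)$ for every $f$.*

Part (a) is a large-crowd counterpart of the 2-choice theorem of Freeman et al. (2020). It places no restriction on how the price depends on the population. The main work is in parts (b) and (c), which show that one monotone curve governs this dependence.

The theorem also explains the form of Theorem 4. By (a), an agent who knows the population loses nothing in the limit from misreports that stay on her side of the price. So uncertainty about the price is needed for quadratic losses. Moreover, locally constant prices take only countably many values, because $\mathcal F$ is separable. Any nonatomic part of the price distribution must therefore come from market clearing.

The proof has three steps. Small coalitions force a single price at each population. Large coalitions force the price to be a function of one real statistic of the population. Comparing different large coalitions then shows that, where the price varies, the level sets of this statistic are hyperplanes $\{f:D_f(u)=\kappa\}$. These hyperplanes trace out the supply curve.

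### 4.1 Passing to the Limit

From now on, $\Pi$ is as in Theorem 5. Suppose that the agents outside a coalition have report density $h$, where $0\le h\le f$. The coalition's total payment, per member of the crowd, is
$$T_h(f)=\int_0^1\Pi(p,f)\,\bigl(f(p)-h(p)\bigr)\,dp .$$

**Lemma 6.** *The limit has the following properties.*

*(P) For each $f$, we have $\Pi(p,f)(p)\ge\Pi(q,f)(p)$ for almost every pair $(p,q)$.*

*(A) If $0\le h\le\min\{f,g\}$, then $T_h(g)-T_h(f)$ is fair.*

*(C) If $f_j\to f$ in $\mathcal F$, then $\int\|\Pi(p,f_j)-\Pi(p,f)\|\,dp\to0$.*

*Proof.* (P) Draw $Q,P_1,P_2,\dots$ independently from $f$, and let $\mathbf P=(P_1,\dots,P_n)$. The empirical distributions converge to $f$ almost surely. By bounded convergence,
$$\delta_n=\frac1n\sum_i\mathbb E\bigl\|\Pi_i^n(\mathbf P)-\Pi(P_i,f)\bigr\|\longrightarrow0 .$$
Weak properness gives $\Pi^n_i(\mathbf P)(P_i)\ge\Pi^n_i(Q,\mathbf P_{-i})(P_i)$, and $(Q,\mathbf P_{-i})$ has the same law as $\mathbf P$. Averaging over $i$ yields
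$$\mathbb E\Bigl[\bigl(\Pi(Q,f)(P_1)-\Pi(P_1,f)(P_1)\bigr)^+\Bigr]\le2\delta_n .$$
The left side does not depend on $n$, so it is zero.

(A) Let $m=1-\int h$. If $m=0$, both totals are zero. Otherwise, place each agent in the coalition independently with probability $m$. A member draws a first report from $(f-h)/m$ and a second from $(g-h)/m$. An outsider draws one report with density proportional to $h$ and uses it twice. The two profiles are samples from $f$ and from $g$, and they differ only on the coalition. By convergence and the law of large numbers, the coalition's two totals divided by $n$ tend almost surely to $T_h(f)$ and $T_h(g)$. Their difference is fair for each $n$, and hence in the limit.

(C) Let $d_j=\int\|\Pi(p,f_j)-\Pi(p,f)\|f_j(p)\,dp$. By sampling from $f_j$, we can find a profile $\hat{\mathbf p}^j$ of $n_j\ge j$ agents with three properties:

- its empirical distribution function is uniformly within $1/j$ of that of $f_j$;
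- the average of $\|\Pi_i^{n_j}(\hat{\mathbf p}^j)-\Pi(\hat p_i^j,f_j)\|$ is at most $1/j$;
- the average of $\|\Pi(\hat p_i^j,f_j)-\Pi(\hat p_i^j,f)\|$ is within $1/j$ of $d_j$.

These empirical distributions converge to $f$, so the average of $\|\Pi_i^{n_j}(\hat{\mathbf p}^j)-\Pi(\hat p_i^j,f)\|$ tends to zero. The triangle inequality gives $d_j\to0$. The claim follows because payments are bounded, $f_j\to f$ in $L^1$, and $\inf f>0$. $\square$

By (C), the set $\mathcal D$ is open and $T_h(f)$ is continuous in $f$.

### 4.2 One Price at Each Population

*Proof of Theorem 5(a).* Fix $f\in\mathcal D$ and a bounded Borel function $\xi$ with $\int\xi=0$. For small $\epsilon>0$, the function $g=f+\epsilon\xi$ is a population. Apply (A) with $h=\min\{f,g\}$ and divide by $\epsilon$. This shows that
$$\int\Pi(p,f+\epsilon\xi)\,\xi^+(p)\,dp-\int\Pi(p,f)\,\xi^-(p)\,dp$$
is fair. Letting $\epsilon\to0$ and using (C), we find that $\int\Pi(p,f)\xi(p)\,dp$ is fair.

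As $\xi$ varies, these integrals form a linear space. By (F2), they all vanish at some $t\in[0,1]$. Thus $p\mapsto\Pi(p,f)(t)$ is orthogonal to every bounded function of mean zero, so it equals a constant $v$ almost everywhere. We can therefore write $\Pi(p,f)=v+y(p)e_t$ for almost every $p$.

Now (P) says that $(y(p)-y(q))(p-t)\ge0$ for almost every $(p,q)$. Hence $y$ equals its essential supremum almost everywhere above $t$, and its essential infimum almost everywhere below $t$. Since $f\in\mathcal D$, these two values differ and $0<t<1$. $\square$

For $f\in\mathcal D$, let $L_f$ and $R_f$ be the payments below and above the price. We call $(L_f,R_f)$ the *menu*, $w_f=y_f^+-y_f^->0$ the *stake*, and $k_f=D_f(t_f)\in(0,1)$ the *volume*. Then $R_f-L_f=w_fe_{t_f}$ and $v_f=L_f(t_f)$. We also have
$$T_h(f)=\Bigl(1-\int_0^1h\Bigr)L_f+\Bigl(k_f-\int_{t_f}^1h\Bigr)w_f\,e_{t_f}.\tag{1}$$

The menu, price, fee, stake and volume are continuous on $\mathcal D$. Indeed, if $f_j\to f$, then by (C) every limit point of the bounded sequence $(L_{f_j},R_{f_j},t_{f_j})$ describes the step function $\Pi(\cdot,f)$. A nonconstant step function has only one such description.

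### 4.3 Comparing Two Populations

Let $\sigma_h(f)=\partial T_h(f)$ be the number of shares that the coalition holds. It is continuous in $f$ and affine in $h$. Call $h$ *interior* for $f$ and $g$ if $h$, $f-h$ and $g-h$ all have positive infimum. The interior functions form a convex set that contains all small positive constants.

**Lemma 7.** *Let $f,g\in\mathcal D$. If $\sigma_h(f)=\sigma_h(g)$ for some interior $h$, then $t_f=t_g$ and $v_f=v_g$.*

*Proof.* By (A) and (F1), $T_h(f)=T_h(g)$. For any bounded Borel $\xi$ and small $\epsilon>0$, we can apply (A) to $h+\epsilon\xi$. It shows that
$$T_{h+\epsilon\xi}(g)-T_{h+\epsilon\xi}(f)=-\epsilon\int\bigl(\Pi(p,g)-\Pi(p,f)\bigr)\xi(p)\,dp$$
is fair. By (F2), there is a $\tau\in[0,1]$ such that $\Pi(p,g)(\tau)=\Pi(p,f)(\tau)$ for almost every $p$. That is,
$$L_g(\tau)+w_g(\tau-t_g)\mathbf 1[p>t_g]=L_f(\tau)+w_f(\tau-t_f)\mathbf 1[p>t_f].\tag{2}$$
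If $t_f\ne t_g$, both jumps in (2) must vanish. This gives $t_f=\tau=t_g$, a contradiction. So the two prices have a common value $t$.

If $\tau=t$, then (2) says that $v_f=v_g$. If $\tau\ne t$, then (2) gives $w_f=w_g$. Equation (1) then gives
$$0=T_h(g)-T_h(f)=\Bigl(1-\int h\Bigr)(L_g-L_f)+(k_g-k_f)\,w_f\,e_t .$$
Evaluating at $t$ gives $v_f=v_g$ again. $\square$

Suppose that $f,g\in\mathcal D$ differ in price or in fee. By Lemma 7 and convexity, $\sigma_h(g)-\sigma_h(f)$ then has the same nonzero sign for every interior $h$. We write $f\prec g$ if this sign is positive. Thus all these coalitions agree on which of the two populations gives them more shares. The next lemma turns this agreement into a statement about demand.

**Lemma 8.** *Let $f$ and $g$ lie in a convex open subset $\mathcal U$ of $\mathcal D$. Let $\phi$ denote either the price or the fee, and let $c$ lie strictly between $\phi(f)$ and $\phi(g)$. Then the segment from $f$ to $g$ contains a population $f_*$ with $\phi(f_*)=c$ and the following property. Every population $f'\in\mathcal F$ with*
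$$D_{f'}(t_{f_*})=k_{f_*}$$
*lies in $\mathcal D$ and has the same menu as $f_*$, and hence the same price and fee.*

*Proof.* We may assume that $f\prec g$. Write $f_\lambda=(1-\lambda)f+\lambda g$.

*Step 1: choosing $f_*$.* Fix a constant $\eta$ with $0<\eta<\min\{\inf f,\inf g\}$. Let $\lambda_-$ be the last $\lambda$ with $\sigma_\eta(f_\lambda)=\sigma_\eta(f)$. Let $\lambda_+$ be the first $\lambda>\lambda_-$ with $\sigma_\eta(f_\lambda)=\sigma_\eta(g)$. For $\lambda_-<\lambda<\lambda_+$ we have
$$\sigma_\eta(f)<\sigma_\eta(f_\lambda)<\sigma_\eta(g).$$
By Lemma 7, $\phi(f_{\lambda_-})=\phi(f)$ and $\phi(f_{\lambda_+})=\phi(g)$. So there is a last $\lambda_*\in(\lambda_-,\lambda_+)$ with $\phi(f_{\lambda_*})=c$. Put $f_*=f_{\lambda_*}$, and let $t_*$ and $k_*$ be its price and volume. Then
$$f\prec f_*\prec g,\qquad\text{and}\qquad\phi(f_\lambda)\ne c\ \text{ for }\lambda_*<\lambda\le\lambda_+.\tag{3}$$

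The statements in (3) do not involve $\eta$. We may therefore keep $f_*$ fixed and replace $\eta$ by any smaller positive constant. Define
$$U=\{f'\in\mathcal F:\inf f'>\eta\},\qquad H=\{f'\in U:D_{f'}(t_*)=k_*\},$$
and let $\psi(f')=\sigma_\eta(f')-\sigma_\eta(f_*)$ for $f'\in U$. Every population lies in $U$ once $\eta$ is small enough. So it suffices to prove the conclusion for $f'\in H$.

*Step 2: if $f'\in U\cap\mathcal D$ and $\psi(f')=0$, then $f'$ has the menu of $f_*$ and lies in $H$.* By Lemma 7, $f'$ has the price and fee of $f_*$. Let $\xi$ be a Borel function with $\sup|\xi|$ so small that $\eta+\xi$ and $\eta-\xi$ are interior for $f'$ and every $f_\lambda$. Since $\psi(f')=0$,
$$\sigma_{\eta\pm\xi}(f')-\sigma_{\eta\pm\xi}(f_*)=\mp d,\qquad\text{where }d=\int\bigl(\partial\Pi(p,f')-\partial\Pi(p,f_*)\bigr)\xi(p)\,dp .$$

Suppose that $d\ne0$. By continuity, the two numbers $\sigma_{\eta\pm\xi}(f')-\sigma_{\eta\pm\xi}(f_\lambda)$ have opposite signs for $\lambda$ slightly above $\lambda_*$. But $\phi(f')=c\ne\phi(f_\lambda)$ by (3), so their signs must agree. Hence $d=0$.

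This holds for every small $\xi$, so $\Pi(p,f')$ and $\Pi(p,f_*)$ have the same slope for almost every $p$. As their prices and fees also agree, the menus are equal. Equation (1) now gives $0=\psi(f')=(k_{f'}-k_*)w_{f_*}$. Therefore $f'\in H$.

*Step 3: near a sign change, $\psi$ vanishes on all of $H$.* Call a set $B\subseteq U\cap\mathcal D$ *crossing* if it is convex, it is open in $U$, and $\psi$ takes both signs on it. For such a set, let $B^+$ and $B^-$ be the parts on which $D_{f'}(t_*)$ is greater and smaller than $k_*$.

Both parts are convex, and $\psi$ has no zero on them by Step 2. So $\psi$ has constant sign on each. Every point of $B\cap H$ is a limit of points of $B^+$ and also of points of $B^-$, obtained by adding a small step function that moves mass across $t_*$. If $\psi$ had a single sign on $B^+\cup B^-$, it could therefore not take both signs on $B$. So its signs on the two parts are opposite. It follows that $\psi=0$ on $B\cap H$, and that $\psi$ takes both signs in every neighborhood of every point of $B\cap H$.

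*Step 4: extending along $H$.* Let $Y$ be the set of points of $H$ that lie in some crossing set. By Steps 2 and 3, every point of $Y$ has the menu of $f_*$. The set $Y$ is open in $H$. It contains $f_*$, because $\mathcal U\cap U$ is crossing by (3).

To see that $Y$ is closed in $H$, let $f'\in H$ be a limit of points of $Y$. By (C), $\Pi(\cdot,f')=\Pi(\cdot,f_*)$ almost everywhere, so $f'\in\mathcal D$. A small open ball around $f'$ in $U$ lies in $\mathcal D$ and contains a point of $Y$. By Step 3 this ball is crossing, so $f'\in Y$. Since $H$ is convex, it is connected, and $Y=H$. $\square$

### 4.4 The Supply Curve

Call a set $\Gamma\subseteq(0,1)^2$ *monotone* if $\kappa\le\kappa'$ whenever $(u,\kappa),(u',\kappa')\in\Gamma$ and $u<u'$. For such a set, define
$$S(u)=\inf\{\kappa':(u',\kappa')\in\Gamma,\ u'>u\},$$
with $\inf\emptyset=1$. This function is nondecreasing and right-continuous, and $S(1)=1$, so it is a supply curve. Every $(u,\kappa)\in\Gamma$ satisfies
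$$S(u-)\le\kappa\le S(u).\tag{4}$$
The set of points that satisfy (4) is closed, so (4) also holds on the closure of $\Gamma$.

Let $K$ be the set of pairs $(u,\kappa)\in(0,1)^2$ such that every population with $D_f(u)=\kappa$ lies in $\mathcal D$ and has price $u$. The set $K$ is monotone. Otherwise it would contain $(u,\kappa)$ and $(u',\kappa')$ with $u<u'$ and $\kappa>\kappa'$. A step density with masses $1-\kappa$, $\kappa-\kappa'$ and $\kappa'$ on the three intervals cut by $u$ and $u'$ would then have two different prices.

*Proof of Theorem 5(b).* Let $S$ be the supply curve of $K$, and let $f$ be as in the statement. Every small ball around $f$ lies in $\mathcal D$ and contains a population with a different price. By Lemma 8, it contains an $f_*$ with $(t_{f_*},k_{f_*})\in K$. By continuity, $(t_f,k_f)$ lies in the closure of $K$. Then (4) says that $t_f=t_S(f)$. $\square$

*Proof of Theorem 5(c).* Let $\mathcal D=\mathcal F$, so that Lemma 8 applies to every segment. We show that $\Gamma=\{(t_f,k_f):f\in\mathcal F\}$ is monotone. We then take $S$ to be the supply curve of $\Gamma$. By (4), it satisfies $t_f=t_S(f)$ for all $f$, so it also serves for part (b).

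If the price is constant, $\Gamma$ is trivially monotone. Otherwise the prices fill a nondegenerate interval $I$. By Lemma 8, each interior point $u$ of $I$ has some $\kappa$ with $(u,\kappa)\in K$. Call $u$ *regular* if this $\kappa$ is unique, and denote it by $\kappa(u)$. Since $K$ is monotone, distinct irregular points give disjoint open intervals of values of $\kappa$. So all but countably many interior points are regular.

We claim that for every regular $u$ and every population $f$,
$$t_f<u\ \Longrightarrow\ D_f(u)<\kappa(u),\qquad t_f>u\ \Longrightarrow\ D_f(u)>\kappa(u).\tag{5}$$
Suppose that $t_f<u$. Choose a regular $u'>u$ and a population $g$ with $D_g(u')=\kappa(u')$. Then $t_g=u'$ and $D_g(u)>\kappa(u')\ge\kappa(u)$. By Lemma 8, some $f_*$ strictly between $f$ and $g$ has price $u$ and $(u,k_{f_*})\in K$. Thus $D_{f_*}(u)=\kappa(u)$. Demand is affine along the segment, so $D_f(u)<\kappa(u)$. The second implication is symmetric.

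Now let $f$ and $g$ be any populations with $t_f<t_g$. For regular $u<u'$ between these prices, (5) gives
$$D_f(u)<\kappa(u)\le\kappa(u')<D_g(u').$$
Letting $u\downarrow t_f$ and $u'\uparrow t_g$ gives $k_f\le k_g$. Hence $\Gamma$ is monotone.

Next, suppose that $f$ and $g$ have the same price $t$ and volume $k$, but different fees. Every population on the segment between them has demand $k$ at $t$, and so has clearing price $t$. Apply Lemma 8 to the fee. It gives an $f_*$ with price $t$ and volume $k$ whose menu is shared by $f$ and $g$. This is a contradiction, so the fee depends only on price and volume.

Finally, let $S$ be continuous at an attained price $t$. Every population with price $t$ has volume $S(t)\in(0,1)$. Populations with $D_f(t)>S(t)$ have a higher price, and those with $D_f(t)<S(t)$ have a lower one. Lemma 8 therefore gives an $f_*$ with price $t$. Its menu is shared by every population with $D_f(t)=S(t)$. $\square$

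*Proof of the converse.* Choose phantoms whose empirical distributions converge weakly to $S$. Suppose that the reports converge to $f$. Then the bids converge to the equal mixture of $f$ and $S$, whose unique median is $t=t_S(f)$. So the prices converge to $t$.

For each $\epsilon>0$, every agent farther than $\epsilon$ from $t$ eventually has position $\operatorname{sign}(\hat p_i-t)$. The limiting fraction of the other agents is at most $2\epsilon\sup f$. Hence the clearing rules converge to $\Pi(p,f)=z_{t,\operatorname{sign}(p-t)}$. Since $S$ is not a point mass at an endpoint, $0<t<1$, and the stake $2\omega(t)$ is positive. $\square$

### 4.5 Budget Balance

Like the quadratic score, the clearing rule has a total cost that varies with the reports and the outcome. Call the limit *budget balanced* if $T_0(f)$ is the same sure amount for every population $f$. This requirement restricts the supply curve. Write $\operatorname{logit}u=\log\frac u{1-u}$.

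**Theorem 9.** *Let $\Pi$ be a budget-balanced limit as in Theorem 5. If $f,g\in\mathcal D$ and $t_f<t_g$, then*
$$\operatorname{logit}t_g-\operatorname{logit}t_f\le\operatorname{logit}k_g-\operatorname{logit}k_f .$$

*Proof.* We use unprimed symbols for $f$ and primed symbols for $g$. Let $c$ be the sure amount. By (1), $L=c-kw\,e_t$ and $R=c+(1-k)w\,e_t$, and likewise for $g$.

Budget balance gives $T_h(g)-T_h(f)=\int(\Pi(p,f)-\Pi(p,g))h(p)\,dp$. Take $h$ to be small, nonnegative and constant on each of the three intervals cut by $t$ and $t'$. By (A) and scaling, every nonnegative combination of $L-L'$, $R-L'$ and $R-R'$ is fair.

The payment $R-L'=(1-k)w\,e_t+k'w'e_{t'}$ has positive slope, and it vanishes at neither $t$ nor $t'$. Suppose that $L-L'$ had negative slope. Then a positive combination of $L-L'$ and $R-L'$ would have slope zero, and would be zero by (F1). So $R-L=w\,e_t$ would be a nonzero multiple of $R-L'$, which is impossible. The same argument with $R'-L'=w'e_{t'}$ shows that $R-R'$ cannot have negative slope.

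A fair payment $z$ with nonnegative slope satisfies $z(0)\le0\le z(1)$. Hence $L(1)\ge L'(1)$ and $R(0)\le R'(0)$. These inequalities read
$$kw(1-t)\le k'w'(1-t'),\qquad(1-k)\,wt\ge(1-k')\,w't' .$$
Dividing the first by the second and taking logarithms gives the result. $\square$

In parimutuel betting with equal wagers (Eisenberg and Gale 1959), the price equals the volume, so the bound holds with equality. If the price is the median or another fixed quantile, the volume is constant and the bound fails. Such prices are therefore incompatible with budget balance in the limit. Theorem 9 is only a necessary condition. We do not claim that finite contracts attain the parimutuel limit.

## 5 Conclusion

We have shown that a call market with a common score payment is truthful and arbitrage free. For agents who are uncertain about its price, its incentives do not fade as the crowd grows. We have also shown that, among bounded contracts with a large-crowd limit, there is little alternative. At each population, a truthful arbitrage-free limit pays everyone alike, posts a locally constant price, or clears the market against one fixed supply curve. If it never pays everyone alike, it always clears the market.

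Three questions remain open. The first is whether strictly proper arbitrage-free contracts can converge to a market with a moving price. The second is what replaces the supply curve when there are more than two outcomes. The third concerns *expected arbitrage*, in which a coalition accepts some risk for a gain that all its members expect (Neyman and Roughgarden 2022; see also Edwards 2024). Our guarantees cover only riskless collusion, and we do not know how strong the incentives in a large crowd can be under this stricter requirement.
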